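\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\DR}{D_{\mathrm R}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\tG}{\widetilde\Gamma}

\title{\bfseries\Large Covariant Quantum Hypothesis Testing\\ with a Small Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary hypothesis testing for faithful states in fixed dimension when the $n$ copies first pass through a unitary-covariant instrument. The instrument keeps an unlimited classical record and a quantum memory of dimension $M_n$, which may then be measured in any way. Hayashi and Cheng showed that, with no quantum memory, the Stein exponent at vanishing type-I error drops to the reverse relative entropy.

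We determine the Stein, Hoeffding, and Chernoff exponents whenever $M_n\to\infty$ and $M_n=o(n)$. They do not depend on how fast the memory grows within this range, and one sequence of instruments attains them for all faithful pairs at once. The Stein exponent is the ordinary relative entropy, and each smaller rate is reached with a number of qubits independent of $n$. The Hoeffding and Chernoff exponents are given by a new single-letter formula.

For noncommuting states, these last two exponents are strictly below their unrestricted values wherever those are positive. Closing the gap requires $M_n=\Omega(n)$, and this order is optimal for qubit states.
\end{abstract}

\section{Introduction}

\subsection{Covariant instruments and binary tests}

Let $\rho,\sigma$ be faithful (full-rank) states on $\mathbb C^d$. A test between $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ has a type-I error $\alpha_n$, incurred under $\rho$, and a type-II error $\beta_n$, incurred under $\sigma$. With unrestricted measurements, the best decay rate of $\beta_n$ subject to $\alpha_n\le\epsilon$ is the relative entropy $D(\rho\Vert\sigma)$ \cite{HP,ON}. The trade-off between two exponentially small errors is governed by $\Tr\rho^s\sigma^{1-s}$ \cite{NS,Hay,Nag,ANSV}.

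Hayashi and Cheng \cite{HC} asked what remains of these exponents when the measurement is unitary covariant and only the classical decision is free. Their model describes an observer who must measure before learning the basis in which the hypotheses are written. The answer involves the reverse relative entropy $\DR$, which is the rate function of Keyl's state estimate \cite{Keyl} and the best rate function in covariant tomography \cite{GMPW}. The covariant Stein exponent tends to $\DR(\rho\Vert\sigma)$ as $\epsilon\downarrow0$, and the covariant Hoeffding exponent vanishes at all type-II rates $r\ge\DR(\rho\Vert\sigma)$. For noncommuting states $\DR<D$, so the type-II error is exponentially larger than it need be.

An observer who can store the copies suffers no such loss. By Schur--Weyl duality, a memory of dimension $(n+1)^{d(d-1)/2}$ is enough for this purpose. We ask what happens between the two extremes. The observer applies a collective covariant instrument, keeps its classical outcome together with an $M_n$-dimensional quantum system, and later measures that system with full knowledge of $\rho$ and $\sigma$.

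Ballester, Wehner, and Winter \cite{BWW} studied state discrimination with post-measurement information and bounded quantum storage. They found one-shot tasks for which a single stored qubit suffices and others for which everything must be stored. Bluhm, Rauber, and Wolf \cite{BRW} studied the memory needed to reproduce a prescribed set of measurements. For identically prepared states, Yang, Bai, Chiribella, and Hayashi \cite{YBCH} compress generic families into a classical record and $\delta\log n$ qubits, for any $\delta>0$. Their guarantee is a polynomially small trace distance, which does not control exponentially small error probabilities.

\subsection{Main results}

We assume that $d$ is fixed, that the states are faithful, and that
\begin{equation}\label{eq:range}
 M_n\to\infty,\qquad M_n=o(n).
\end{equation}
Table~\ref{tab:summary} compares this range with the two extremes.

\begin{table}[ht]
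\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
 & $M_n=1$ \cite{HC} & $M_n\to\infty$, $M_n=o(n)$ & Unrestricted\\
\midrule
Stein exponent & $\DR$ as $\epsilon\downarrow0$ & $D$ for all $\epsilon$ & $D$ for all $\epsilon$\\
Hoeffding exponent positive for & $r<\DR$ & $r<D$ & $r<D$\\
Chernoff exponent of \eqref{eq:pair} & $0.1078$ & $0.1559$ & $0.2231$\\
\bottomrule
\end{tabular}
\caption{Exponents for faithful states, in nats. The last row gives rounded values of closed-form expressions for one qubit pair.}
\label{tab:summary}
\end{table}

The loss in the Stein exponent disappears, however slowly the memory grows (Theorem~\ref{thm:stein}). For each $r<D(\rho\Vert\sigma)$, a memory of constant size already gives type-II rate $r$ with exponentially small type-I error.

The full trade-off is also the same throughout \eqref{eq:range}, and we determine it in every dimension (Theorems~\ref{thm:main} and~\ref{thm:hoeffding}). It is governed by
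\[
 \xi_\tau(s)=\DR(\tau\Vert\rho^s)+\DR(\tau\Vert\sigma^{1-s})+S(\tau),
\]
where $\tau$ ranges over single-copy states and $S$ is the entropy. For instance, the Chernoff exponent is $\min_\tau\max_{0\le s\le1}\xi_\tau(s)$. Thus $\log\log\log n$ qubits give the same exponents as $0.99\log_2n$ qubits. The optimal instruments do not depend on the hypotheses.

For noncommuting states this trade-off is strictly worse than the unrestricted one, and attaining the latter requires a memory dimension at least proportional to $n$ (Theorem~\ref{thm:gap}). For $d=2$, dimension $n+1$ suffices.

The three columns of the table correspond to three orders of the same operations. Let $A,B$ be the two hypotheses in one Schur block, and let $\langle\cdot\rangle$ be the expectation in a rotated highest-weight vector. The exponents of Keyl's measurement, of a small memory, and of unrestricted tests come from integrating, respectively,
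\[
 \langle A\rangle^s\langle B\rangle^{1-s},\qquad
 \langle A^s\rangle\langle B^{1-s}\rangle,\qquad
 \langle A^sB^{1-s}\rangle .
\]

The proof has two main ingredients. The first is a seed operator of bounded rank that keeps spectral subspaces of the two hypotheses nearly orthogonal in the memory. Li's one-shot bound \cite{Li} then supplies the test. The second is a mean-value inequality for low-rank polynomials in two variables. It yields a lower bound of the Nussbaum--Szko\l a type \cite{NS} in which the overlap of two eigenvectors is replaced by the product of their overlaps with a highest-weight vector.

\section{Operational setting and notation}

Fix $\mathcal H=\mathbb C^d$ with $d\ge2$, and let $\mathcal D_d$ be its state space. The states $\rho,\sigma$ are always faithful. Logarithms are natural, $\|\cdot\|$ is the vector or operator norm, and $dg$ is normalized Haar measure on $U(d)$.

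\subsection{Instruments and decision rules}

An \emph{instrument $\cK$ with memory dimension $M$} is a measurable family of operators $K_\omega:\mathcal H^{\otimes n}\to\mathbb C^M$ on a $\sigma$-finite standard Borel space $(\Omega,\nu)$ with $\int K_\omega^\dagger K_\omega\,d\nu=I$. On input $X$ it records $\omega$ and stores $K_\omega XK_\omega^\dagger$. Allowing several Kraus operators per outcome would not help, since their index could be recorded as well. A decision rule is a measurable family of effects $0\le E_\omega\le I$ on $\mathbb C^M$. It gives
\[
 T_n=\int K_\omega^\dagger E_\omega K_\omega\,d\nu,\qquad
 \alpha_n=\Tr\rho^{\otimes n}(I-T_n),\qquad \beta_n=\Tr\sigma^{\otimes n}T_n .
\]
The instrument is \emph{covariant} if $U(d)$ acts measurably on $\Omega$, preserves $\nu$, and $K_{g\omega}=K_\omega(g^\dagger)^{\otimes n}$. Every instrument becomes covariant when it is preceded by a recorded Haar-random rotation. For a covariant measurement this step loses nothing, so $M=1$ gives exactly the covariant tests of \cite{HC}.

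\subsection{Error exponents}

For positive semidefinite $A,B$, put
\[
 \err(A,B)=\min_{0\le E\le I}\{\Tr A(I-E)+\Tr BE\}.
\]
This function is monotone in each argument, jointly homogeneous and superadditive, and invariant under isometries. For $b\in\mathbb R$, the least value of $\alpha_n+e^{nb}\beta_n$ over decision rules is
\[
 R_b(\cK;\rho,\sigma)=\int\err\bigl(K_\omega\rho^{\otimes n}K_\omega^\dagger,\;e^{nb}K_\omega\sigma^{\otimes n}K_\omega^\dagger\bigr)\,d\nu .
\]
We also use $\overline R_b(\cK;\rho,\sigma)=\int R_b(\cK;g\rho g^\dagger,g\sigma g^\dagger)\,dg$. This is the weighted error when a random basis is announced after the instrument has acted. For covariant instruments, $\overline R_b=R_b$.

Given $(M_n)$, consider all test sequences that use covariant instruments with memory dimension at most $M_n$. The Stein exponent $B^\mem_\epsilon$ is the limit of $-n^{-1}\log\inf\{\beta_n:\alpha_n\le\epsilon\}$. A pair $(h,r)$ is \emph{attainable} if some test sequence satisfies
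\[
 \liminf_{n\to\infty}-\frac1n\log\alpha_n\ge h,\qquad
 \liminf_{n\to\infty}-\frac1n\log\beta_n\ge r .
\]
The Hoeffding exponent $H^\mem(r)$ is the supremum of $h$ with $(h,r)$ attainable. The Chernoff exponent $C^\mem$ is the supremum of $h$ with $(h,h)$ attainable. With $\psi(s)=-\log\Tr\rho^s\sigma^{1-s}$, the unrestricted values are \cite{NS,Hay,Nag,ANSV}
\begin{equation}\label{eq:unrestricted}
 H^*(r)=\sup_{0<s\le1}\frac{\psi(s)-(1-s)r}{s}\quad(r>0),\qquad C^*=\max_{0\le s\le1}\psi(s).
\end{equation}
The exponent $H^*(r)$ is positive exactly when $r<D(\rho\Vert\sigma)=\Tr\rho(\log\rho-\log\sigma)$.

\subsection{Information quantities}

Write $\tau\in\mathcal D_d$ as $U\diag(t)U^\dagger$ with $t_1\ge\dots\ge t_d\ge t_{d+1}:=0$, and let $\Delta_k$ denote the leading $k\times k$ minor. For a matrix $X>0$, not necessarily normalized, put
\[
 L_\tau(X)=\sum_{k=1}^d(t_k-t_{k+1})\log\Delta_k(U^\dagger XU),\qquad
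 \DR(\tau\Vert X)=-S(\tau)-L_\tau(X).
\]
If $X$ is a state, then $\DR(\tau\Vert X)\ge0$, with equality exactly at $\tau=X$ \cite[Proposition~3.4]{HC}. Define
\begin{align}
 \xi_\tau(s)&=-S(\tau)-L_\tau(\rho^s)-L_\tau(\sigma^{1-s}),\label{eq:xi}\\
 \varphi(b)&=\min_{\tau\in\mathcal D_d}\ \max_{0\le s\le1}\ \{\xi_\tau(s)-(1-s)b\}.\label{eq:phi}
\end{align}
Thus $\xi_\tau(1)=\DR(\tau\Vert\rho)$ and $\xi_\tau(0)=\DR(\tau\Vert\sigma)$. Both $\xi_\tau(s)$ and its $s$-derivative are continuous in $(t,U,s)$ and do not depend on the eigenbasis chosen for $\tau$. By compactness they are continuous in $(\tau,s)$. The Cauchy--Binet formula expresses $\Delta_k(U^\dagger X^sU)$ as a positive combination of exponentials in $s$, so $\xi_\tau$ is concave. The function $\varphi$ is continuous and nonincreasing.

\subsection{Schur blocks}

Let $\lambda$ range over the at most $(n+1)^d$ partitions of $n$ with at most $d$ rows. Let $\pi_\lambda$ be the irreducible polynomial representation of $GL(d)$ on $V_\lambda$, with unit highest-weight vector $v$, and put $v_g=\pi_\lambda(g)v$. Schur--Weyl duality gives isometries $\iota_{\lambda,i}:V_\lambda\to\mathcal H^{\otimes n}$, $1\le i\le m_\lambda$, with orthogonal ranges and
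\[
 X^{\otimes n}=\sum_{\lambda,i}\iota_{\lambda,i}\,\pi_\lambda(X)\,\iota_{\lambda,i}^\dagger .
\]
In particular, $\|\pi_\lambda(X)\|\le\|X\|^n$, and $\pi_\lambda$ preserves the order of positive matrices. We use the standard estimates $d_\lambda:=\dim V_\lambda\le(n+1)^{d(d-1)/2}$ and $nS(\lambda/n)-O(\log n)\le\log m_\lambda\le nS(\lambda/n)$. Schur's lemma and Keyl's formula \cite[Eq.~(141)]{Keyl} give
\begin{gather}
 d_\lambda\int\pi_\lambda(g)\Gamma\pi_\lambda(g)^\dagger\,dg=(\Tr\Gamma)I,\label{eq:schur}\\
 \langle v_g,\pi_\lambda(X)v_g\rangle=e^{nL_\tau(X)}\quad\text{for }\tau=g\diag(\lambda/n)g^\dagger.\label{eq:keyl}
\end{gather}
When $\lambda$ and $b$ are fixed, we write $\pi=\pi_\lambda$, $A=\pi(\rho)$, $B=e^{nb}\pi(\sigma)$, and
\[
 \cE(\Gamma)=\cE(\Gamma;\rho,\sigma)=\err\bigl(\Gamma^{1/2}A\Gamma^{1/2},\Gamma^{1/2}B\Gamma^{1/2}\bigr)\qquad(\Gamma\ge0).
\]
By polar decomposition, $\err(YAY^\dagger,YBY^\dagger)=\cE(Y^\dagger Y)$ for every $Y:V_\lambda\to\mathbb C^M$.

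\section{Exact exponents with a small memory}

\subsection{Exponent formulas}

\begin{theorem}[Exponent of the weighted error]\label{thm:main}
Assume \eqref{eq:range}.

\noindent\textbf{(i)} There are covariant instruments $\cK_n$ with memory dimension at most $M_n$, depending only on $d$ and $(M_n)$, such that for all faithful $\rho,\sigma$ and all $b\in\mathbb R$,
\[
 \lim_{n\to\infty}-\frac1n\log R_b(\cK_n;\rho,\sigma)=\varphi(b).
\]
\noindent\textbf{(ii)} For faithful $\rho,\sigma$, every sequence of instruments with memory dimension at most $M_n$, covariant or not, satisfies
\[
 \limsup_{n\to\infty}-\frac1n\log\overline R_b(\cK_n;\rho,\sigma)\le\varphi(b).
\]
\end{theorem}

\begin{theorem}[Stein exponent]\label{thm:stein}
Let $\rho,\sigma$ be faithful. Under \eqref{eq:range}, $B^\mem_\epsilon=D(\rho\Vert\sigma)$ for every $0<\epsilon<1$. Moreover, for each $r<D(\rho\Vert\sigma)$ there is a memory dimension independent of $n$ with which covariant tests make $\alpha_n+e^{nr}\beta_n$ decay exponentially.
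\end{theorem}

\begin{theorem}[Hoeffding and Chernoff exponents]\label{thm:hoeffding}
Let $\rho,\sigma$ be faithful and assume \eqref{eq:range}. For every $r>0$,
\[
 H^\mem(r)=\inf_{\tau:\,\DR(\tau\Vert\sigma)<r}\ \max_{0<s\le1}\frac{\xi_\tau(s)-(1-s)r}{s},
 \qquad
 C^\mem=\min_{\tau\in\mathcal D_d}\max_{0\le s\le1}\xi_\tau(s).
\]
The exponent $H^\mem(r)$ is positive exactly when $r<D(\rho\Vert\sigma)$.
\end{theorem}

\subsection{Direct bound}

We use the binary case of Li's inequality \cite[Theorem~2]{Li}. If the positive semidefinite operators $X=\sum_jx_jP_j$ and $Y=\sum_ky_kQ_k$ are written in spectral form, each with at most $J$ distinct eigenvalues, then
\begin{equation}\label{eq:li}
 \err(X,Y)\le10J^2\sum_{j,k}\min\{x_j,y_k\}\Tr P_jQ_k .
\end{equation}

Keyl's measurement uses the seed $vv^\dagger$ in each block. We enlarge it in generations. Each vector is cut into pieces localized near a few rotations, and the rescaled spectral tails of those pieces form the next generation. The weights drop by $e^{-n\eta}$ per generation. This costs only $O(\eta)$ in the exponent, yet the weight becomes negligible after a number of generations independent of $n$.

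\begin{proposition}[Direct bound with constant memory]\label{prop:direct}
For each $0<\eta\le1/d$ there is an integer $M=M(\eta)$, with $\log M=O_d(\eta^{-1}\log^2(1/\eta))$, that has the following property. For every $n$, one covariant instrument $\cK$ with memory dimension $M$ satisfies
\[
 R_b(\cK;\rho,\sigma)\le84M^5(n+1)^{3d^2}e^{-n(\varphi(b)-6\eta)}
\]
for all states $\rho,\sigma\ge\eta I$ and all $|b|\le\log(1/\eta)$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The instrument.}
Let $\mathcal S$ be an $\eta^2$-net, in operator norm, of the set of states $X\ge\eta I$. Let $\mathcal C$ be a Borel partition of $U(d)$ into cells of diameter at most $\eta^2/2$. Both can be chosen with $\eta^{-O_d(1)}$ elements. We will use the implication
\begin{equation}\label{eq:close}
 X'\ge\eta I,\quad\|X-X'\|\le\eta^2\quad\Longrightarrow\quad X\le e^\eta X' .
\end{equation}
Put
\[
 J=\lceil\eta^{-1}\log(1/\eta)\rceil\ge2,\qquad N=J|\mathcal S||\mathcal C|,\qquad M=N^{2J+1},\qquad a_j=e^{-n\eta j}.
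\]
Then $\log M$ has the stated order.

Fix $\lambda$. For $X\in\mathcal S$ and $1\le j\le J$, let $P_{X,j}$ be the spectral projection of $\pi(X)$ for $[a_j,\infty)$. Since $a_JI\le\eta^nI\le\pi(X)\le I$,
\begin{equation}\label{eq:layers}
 P_{X,J}=I,\qquad \pi(X)\le e^{n\eta}\sum_{j=1}^Ja_jP_{X,j}.
\end{equation}
For $c\in\mathcal C$ put $\chi_c=d_\lambda\int_cv_gv_g^\dagger\,dg$. These operators are positive and sum to $I$. For each $P=P_{X,j}$ and each $c$, let $Z_{P,c}=P\chi_c/\|P\chi_c\|$, or zero if $P\chi_c=0$. This gives a list of $N$ contractions. Define
\[
 \mathcal T(Y)=\sum_{P,c}Z_{P,c}YZ_{P,c}^\dagger,\qquad
 \Xi=\sum_{k=0}^{2J-1}a_k\mathcal T^k(vv^\dagger),\qquad
 \Gamma=\Gamma_\lambda=\sum_c\chi_c\,\Xi\,\chi_c .
\]
The rank and trace of $\mathcal T^k(vv^\dagger)$ are at most $N^k$. Hence $\rank\Gamma\le M$, and $\Tr\Gamma\le\Tr\Xi\le N^{2J}$ because $\sum_c\chi_c^2\le I$. Applying Cauchy--Schwarz to $\Xi^{1/2}x=\sum_c\Xi^{1/2}\chi_cx$ gives $\Xi\le|\mathcal C|\Gamma$. In particular $\Tr\Gamma\ge1/M$.

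Put $\kappa=a_{2J}\le\eta^{2n}$ and $\tG=\Gamma+\kappa I$, so that $\|\tG\|\le M$. The purpose of the construction is the inequality
\begin{equation}\label{eq:closure}
 e^{-n\eta}\,\mathcal T(\Xi)\le\Xi+\kappa\mathcal T^{2J}(vv^\dagger)\le M\tG .
\end{equation}

Choose $Y_\lambda:V_\lambda\to\mathbb C^M$ with $Y_\lambda^\dagger Y_\lambda=\Gamma_\lambda$, and set
\[
 K_{\lambda,i,g}=(d_\lambda/\Tr\Gamma_\lambda)^{1/2}\,Y_\lambda\,\pi_\lambda(g)^\dagger\,\iota_{\lambda,i}^\dagger .
\]
By \eqref{eq:schur}, this is an instrument for counting measure in $(\lambda,i)$ and Haar measure in $g$. It is covariant under left translation of $g$.

\textbf{Step 2: Overlaps within one cell.}
Define
\[
 W=W_\lambda(\rho,\sigma)=\max_g\min_{0\le s\le1}\langle v_g,A^sv_g\rangle\langle v_g,B^{1-s}v_g\rangle .
\]
This quantity is unchanged by a joint rotation of the two states. Equation~\eqref{eq:keyl} and the bound on $m_\lambda$ give
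\begin{equation}\label{eq:W}
 m_\lambda W_\lambda(\rho,\sigma)\le e^{-n\varphi(b)}.
\end{equation}

Until Step~5, assume $\rho,\sigma\in\mathcal S$. Write $P_j=P_{\rho,j}$, $Q_k=P_{\sigma,k}$, and $a_k'=e^{nb}a_k$. For $0\le s\le1$,
\[
 a_j^sP_j\le A^s,\qquad(a_k')^{1-s}Q_k\le B^{1-s},\qquad\min\{a_j,a_k'\}\le a_j^s(a_k')^{1-s}.
\]
If $g,g'$ lie in one cell, then $g'^\dagger\sigma g'\le e^\eta g^\dagger\sigma g$ by \eqref{eq:close}. Operator monotonicity of $x^{1-s}$ gives $\langle v_{g'},B^{1-s}v_{g'}\rangle\le e^{n\eta}\langle v_g,B^{1-s}v_g\rangle$. Therefore
\[
 \|P_jv_g\|\,\|Q_kv_{g'}\|\le\theta_{jk}:=\left(\frac{e^{n\eta}W}{\min\{a_j,a_k'\}}\right)^{1/2}.
\]
We have $\|P_j\chi_c\|\le d_\lambda\int_c\|P_jv_g\|\,dg$, the same bound for $Q_k$, and $P_jQ_k=d_\lambda\int P_jv_gv_g^\dagger Q_k\,dg$. It follows that
\begin{equation}\label{eq:cells}
 \sum_c\|P_j\chi_c\|\,\|Q_k\chi_c\|\le d_\lambda^2\theta_{jk},\qquad
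 \|P_jQ_k\|\le d_\lambda\theta_{jk}.
\end{equation}

\textbf{Step 3: Angles after the instrument.}
Write $\|x\|_\sim=\|\tG^{1/2}x\|$. Let $x=P_jx$ and $y=Q_ky$. Then $\chi_cx=\|P_j\chi_c\|Z_{P_j,c}^\dagger x$, so \eqref{eq:closure} gives
\[
 \|\Xi^{1/2}\chi_cx\|^2\le\|P_j\chi_c\|^2\langle x,\mathcal T(\Xi)x\rangle\le Me^{n\eta}\|P_j\chi_c\|^2\|x\|_\sim^2 .
\]
The corresponding bound holds for $y$. Also $\kappa\|x\|\|y\|\le\|x\|_\sim\|y\|_\sim$. By \eqref{eq:cells},
\begin{align*}
 |\langle x,\tG y\rangle|
 &\le\sum_c\|\Xi^{1/2}\chi_cx\|\,\|\Xi^{1/2}\chi_cy\|+\kappa\|P_jQ_k\|\,\|x\|\|y\|\\
 &\le2Me^{n\eta}d_\lambda^2\theta_{jk}\,\|x\|_\sim\|y\|_\sim .
\end{align*}
Let $\widehat P_j$ and $\widehat Q_k$ project onto the ranges of $\tG^{1/2}P_j$ and $\tG^{1/2}Q_k$. We have shown that
\begin{equation}\label{eq:angle}
 \min\{a_j,a_k'\}\,\|\widehat P_j\widehat Q_k\|^2\le4M^2d_\lambda^4e^{3n\eta}W .
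\end{equation}

\textbf{Step 4: The test.}
Put $\widehat A=\sum_ja_j\widehat P_j$ and $\widehat B=\sum_ka_k'\widehat Q_k$. By \eqref{eq:layers}, $\tG^{1/2}A\tG^{1/2}\le Me^{n\eta}\widehat A$, and likewise for $B$. The projections $\widehat P_j$ increase to $I$. The spectral projections of $\widehat A$ are therefore the nonzero differences $\widehat P_j-\widehat P_{j-1}$, where $\widehat P_0=0$, and the corresponding eigenvalues are at most $Ja_j$. The same applies to $\widehat B$. Using \eqref{eq:li}, \eqref{eq:angle}, and $\Tr\widehat P_j\widehat Q_k\le d_\lambda\|\widehat P_j\widehat Q_k\|^2$, we obtain
\[
 \cE(\tG)\le Me^{n\eta}\err(\widehat A,\widehat B)\le40J^5M^3d_\lambda^5e^{4n\eta}W .
\]
Let $E$ be an optimal effect for $\cE(\tG)$. Its two errors are the squared Hilbert--Schmidt norms of $(I-E)^{1/2}\tG^{1/2}A^{1/2}$ and $E^{1/2}\tG^{1/2}B^{1/2}$. Since $\|\tG^{1/2}-\Gamma^{1/2}\|\le\sqrt\kappa$, the same effect gives
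\[
 \cE(\Gamma)\le2\cE(\tG)+2\kappa(\Tr A+\Tr B).
\]
The assumptions $e^{n|b|}\le\eta^{-n}$ and $\rho,\sigma\ge\eta I$ imply
\[
 \kappa(\Tr A+\Tr B)\le2\eta^{2n}\max\{1,e^{nb}\}\le2\eta^n\min\{1,e^{nb}\}\le2W .
\]
As $J^5\le M$, we conclude that $\cE(\Gamma)\le84M^4d_\lambda^5e^{4n\eta}W$.

\textbf{Step 5: Arbitrary states.}
For states $\rho,\sigma\ge\eta I$, choose nearest points $\rho',\sigma'\in\mathcal S$. By \eqref{eq:close}, monotonicity of $\err$, and operator monotonicity of the powers,
\[
 \cE(\Gamma;\rho,\sigma)\le e^{n\eta}\cE(\Gamma;\rho',\sigma'),\qquad W_\lambda(\rho',\sigma')\le e^{n\eta}W_\lambda(\rho,\sigma).
\]
Thus $\cE(\Gamma;\rho,\sigma)\le84M^4d_\lambda^5e^{6n\eta}W_\lambda(\rho,\sigma)$. Apply this to each rotated pair in
\[
 R_b(\cK;\rho,\sigma)=\sum_\lambda\frac{m_\lambda d_\lambda}{\Tr\Gamma_\lambda}\int\cE(\Gamma_\lambda;g^\dagger\rho g,g^\dagger\sigma g)\,dg .
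\]
The claim follows from \eqref{eq:W}, $\Tr\Gamma_\lambda\ge1/M$, and $\sum_\lambda d_\lambda^6\le(n+1)^{3d^2}$.
\end{proof}

\subsection{Converse bound}

A small error forces certain matrix elements of $\Gamma=Y^\dagger Y$ to be small. This remains true when $\Gamma$ is rotated along a circle subgroup. We will continue these matrix elements analytically to the center of the circle, where only the highest-weight vector contributes.

\begin{lemma}[Matrix elements of a seed]\label{lem:offdiag}
For $\Gamma\ge0$ and $x,y\in V_\lambda$,
\[
 |\langle x,\Gamma y\rangle|^2\le\|\Gamma\|\,\cE(\Gamma)\bigl(\|x\|^2\|B^{-1/2}y\|^2+\|A^{-1/2}x\|^2\|y\|^2\bigr).
\]
\end{lemma}

\begin{proof}
For an optimal effect $E$, put $\Gamma_+=\Gamma^{1/2}E\Gamma^{1/2}$ and $\Gamma_-=\Gamma-\Gamma_+$. Both are positive semidefinite, and $\cE(\Gamma)=\Tr B\Gamma_++\Tr A\Gamma_-$. We have
\[
 |\langle x,\Gamma_+y\rangle|^2\le\langle x,\Gamma_+x\rangle\langle y,\Gamma_+y\rangle\le\|\Gamma\|\,\|x\|^2\,\|B^{-1/2}y\|^2\Tr B\Gamma_+ .
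\]
In the same way, $|\langle x,\Gamma_-y\rangle|^2\le\|\Gamma\|\,\|y\|^2\|A^{-1/2}x\|^2\Tr A\Gamma_-$. Add the square roots and apply Cauchy--Schwarz.
\end{proof}

A rotation acts on the two sides of $\Gamma$ with conjugate phases. The relevant circle is therefore $\{(z,\bar z):|z|=1\}\subset\mathbb C^2$. The maximum principle does not apply to it, since $(1-zw)^m$ vanishes there and equals one at the origin. The next lemma shows that this obstruction is limited by the rank. It is similar in spirit to the Tur\'an--Nazarov inequality \cite{Naz}, with the rank in place of the number of exponentials. The proof is in Appendix~\ref{app:lowrank}.

\begin{lemma}[Mean-value inequality at low rank]\label{lem:lowrank}
Let $f(z,w)=\sum_{j=1}^Mf_j(z)g_j(w)$, where $f_j,g_j$ are polynomials. Let $\gamma\ge M$, and let $p,q$ be independent complex random variables with density $(\gamma/\pi)e^{-\gamma|\cdot|^2}$. Then
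\[
 |f(0,0)|^2\le\Bigl(\frac{2e\gamma}M\Bigr)^{M}\int_0^{2\pi}\mathbb E\,\bigl|f(e^{i\theta}+p,e^{-i\theta}+q)\bigr|^2\,\frac{d\theta}{2\pi}.
\]
\end{lemma}

\begin{proposition}[Converse for arbitrary instruments]\label{prop:converse}
For faithful $\rho,\sigma$ there is a constant $C$ with the following property. For each fixed $b$, every instrument on $n$ copies with memory dimension $M\le n$ satisfies
\[
 -\frac1n\log\overline R_b(\cK;\rho,\sigma)\le\varphi(b)+C\,\frac Mn\log\frac{en}M+o(1),
\]
where the remainder does not depend on $M$ or $\cK$.
\end{proposition}

\begin{proof}
Let $\tau$ attain the minimum in \eqref{eq:phi}. Both sides are invariant under a joint rotation of $\rho$ and $\sigma$, and $C$ will depend only on their eigenvalues. We may therefore assume $\tau=\diag(t)$ with $t$ nonincreasing. Choose partitions $\lambda$ with $\lambda/n\to t$.

\textbf{Step 1: A circle subgroup.}
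Put $G_z=\diag(1,z,\dots,z^{d-1})$ and $n_0=\sum_i(i-1)\lambda_i$. Every weight of $V_\lambda$ other than $\lambda$ is obtained from $\lambda$ by subtracting positive roots. Hence $\pi(G_z)=z^{n_0}z^\Theta$, where $\Theta$ is Hermitian, has integer eigenvalues in $[0,dn]$, and has kernel $\mathbb Cv$. Thus $z^\Theta$ is a polynomial in $z$ whose value at zero is $vv^\dagger$.

There is a constant $C_0$ such that
\begin{equation}\label{eq:growth}
 \|X^{-1/2}w^\Theta X^{1/2}\|\le e^{C_0n|w-1|}\qquad(w\in\mathbb C,\ X\in\{I,A,B\}).
\end{equation}
Take $X=A$, the other cases being the same. For $|w-1|\le1/2$, the norm is at most $|w|^{-n_0}\|\rho^{-1/2}G_w\rho^{1/2}\|^n$. Here $n_0\le dn$, and both $|w|^{-1}$ and the last norm are $1+O(|w-1|)$. For $|w-1|>1/2$, use the bound $\|\rho^{-1}\|^{n/2}(1+|w-1|)^{dn}$.

\textbf{Step 2: One seed.}
Let $\Gamma\ge0$ be nonzero with rank at most $M$, and write $\Gamma_g=\pi(g)\Gamma\pi(g)^\dagger$. Let $a,a'$ be eigenvalues of $A,B$, with spectral projections $P_a,Q_{a'}$. Put $x=P_av$, $y=Q_{a'}v$, and
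\[
 f(z,w)=\langle x,z^\Theta\,\Gamma\,w^\Theta y\rangle .
\]
This polynomial has the form required in Lemma~\ref{lem:lowrank}, and $f(0,0)=\|x\|^2\|y\|^2\langle v,\Gamma v\rangle$. For $|z|=1$,
\[
 f(z+p,\bar z+q)=\bigl\langle(1+z\bar p)^\Theta x,\ \Gamma_{G_z}(1+zq)^\Theta y\bigr\rangle .
\]
Since $A^{-1/2}x=a^{-1/2}x$ and $B^{-1/2}y=(a')^{-1/2}y$, Lemma~\ref{lem:offdiag} and \eqref{eq:growth} give
\[
 |f(z+p,\bar z+q)|^2\le\frac{2\|\Gamma\|\,\|x\|^2\|y\|^2}{\min\{a,a'\}}\,\cE(\Gamma_{G_z})\,e^{2C_0n(|p|+|q|)} .
\]
Take $\gamma=n^2/M\ge M$. From $2C_0n|p|\le\gamma|p|^2/2+2C_0^2M$ we get $\mathbb E\,e^{2C_0n|p|}\le2e^{2C_0^2M}$. Lemma~\ref{lem:lowrank} now yields
\[
 \min\{a,a'\}\,\|x\|^2\|y\|^2\,\langle v,\Gamma v\rangle^2\le e^{\ell}\,\|\Gamma\|\int_0^{2\pi}\cE(\Gamma_{G_{e^{i\theta}}})\,\frac{d\theta}{2\pi},
\]
where $\ell=\log8+4C_0^2M+M\log(2en^2/M^2)\le CM\log(en/M)$.

Replace $\Gamma$ by $\Gamma_g$ and integrate over $g$. By \eqref{eq:schur} and Cauchy--Schwarz, $\int\langle v,\Gamma_gv\rangle^2dg\ge(\Tr\Gamma/d_\lambda)^2$. Since $\|\Gamma\|\le\Tr\Gamma$,
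\begin{equation}\label{eq:seed}
 \int\cE(\Gamma_g)\,dg\ge\frac{e^{-\ell}\Tr\Gamma}{d_\lambda^2}\,\min\{a,a'\}\,\|P_av\|^2\|Q_{a'}v\|^2 .
\end{equation}

\textbf{Step 3: The whole instrument.}
The operators $\Gamma^{\omega,i}=\iota_{\lambda,i}^\dagger K_\omega^\dagger K_\omega\iota_{\lambda,i}$ have rank at most $M$, and $\sum_i\int\Tr\Gamma^{\omega,i}\,d\nu=m_\lambda d_\lambda$. Superadditivity of $\err$ gives $\overline R_b\ge\sum_i\iint\cE(\Gamma^{\omega,i}_g)\,dg\,d\nu$. Insert \eqref{eq:seed} and average over the at most $d_\lambda^2$ pairs $(a,a')$. This gives
\begin{equation}\label{eq:NS}
 \overline R_b(\cK;\rho,\sigma)\ge\frac{e^{-\ell}m_\lambda}{d_\lambda^3}\,\Sigma_n,\qquad
 \Sigma_n=\sum_{a,a'}\min\{a,a'\}\,\|P_av\|^2\|Q_{a'}v\|^2 .
\end{equation}

\textbf{Step 4: The exponent.}
Draw $(a,a')$ with probability $\|P_av\|^2\|Q_{a'}v\|^2$, and put $X_n=n^{-1}\log a$ and $Y_n=n^{-1}\log a'$. These variables are uniformly bounded, and $\Sigma_n=\mathbb E\,e^{n\min\{X_n,Y_n\}}$. By \eqref{eq:keyl}, for all real $s,s'$,
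\[
 \frac1n\log\mathbb E\,e^{n(sX_n+s'Y_n)}\longrightarrow\Lambda(s,s'):=L_\tau(\rho^s)+L_\tau(\sigma^{s'})+s'b .
\]
The limit is smooth on $\mathbb R^2$. The G\"artner--Ellis theorem gives a large-deviation principle whose rate is the Legendre transform $\Lambda^*$ \cite[Theorem~2.3.6]{DZ}. Varadhan's lemma \cite[Theorem~4.3.1]{DZ} and the minimax theorem \cite{Sion} then give
\[
 \lim_{n\to\infty}\frac1n\log\Sigma_n=\sup_{x,y}\min_{0\le s\le1}\{sx+(1-s)y-\Lambda^*(x,y)\}=\min_{0\le s\le1}\Lambda(s,1-s).
\]
The last expression equals $-\varphi(b)-S(\tau)$. Since $n^{-1}\log m_\lambda\to S(\tau)$, the claim follows from \eqref{eq:NS}.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(ii) follows from Proposition~\ref{prop:converse}. For part~(i), choose $\eta_n\to0$ so slowly that $M(\eta_n)\le M_n$ for all large $n$. Use the instruments of Proposition~\ref{prop:direct}, and any covariant measurement at the finitely many remaining blocklengths. Each fixed faithful pair and each fixed $b$ eventually satisfy the assumptions of that proposition. Its prefactor is polynomial in $n$, so the lower limit of the exponent is at least $\varphi(b)$. Part~(ii) bounds the upper limit.
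\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
Let $r<D(\rho\Vert\sigma)$. We claim that $\varphi(r)>0$. The minimum in \eqref{eq:phi} is attained, so it suffices to treat each $\tau$ separately. If $\tau\ne\rho$, the choice $s=1$ gives $\DR(\tau\Vert\rho)>0$. For $\tau=\rho$, work in an ordered eigenbasis of $\rho$. Then $L_\rho(\rho^s)=-sS(\rho)$, and $\log\Delta_k(\sigma^u)=u\sum_{i\le k}(\log\sigma)_{ii}+O(u^2)$ as $u\to0$. Summation by parts gives
\[
 \xi_\rho(1-u)=-uS(\rho)-u\Tr\rho\log\sigma+O(u^2)=uD(\rho\Vert\sigma)+O(u^2).
\]
This exceeds $ur$ for small $u>0$, which proves the claim.

Apply Proposition~\ref{prop:direct} with $b=r$ and a fixed, sufficiently small $\eta<\varphi(r)/6$. This gives the statement about constant memory. Under \eqref{eq:range}, the instruments of Theorem~\ref{thm:main} likewise give $\alpha_n+e^{nr}\beta_n\to0$. Hence every $r<D(\rho\Vert\sigma)$ is achievable at every tolerance. The unrestricted strong converse \cite{ON} gives the matching upper bound.
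\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hoeffding}]
A test sequence attains $(h,r)$ exactly when $\alpha_n+e^{n(r-h)}\beta_n\le e^{-nh+o(n)}$. By Theorem~\ref{thm:main}, the pair is therefore attainable exactly when $\varphi(r-h)\ge h$, that is, when
\begin{equation}\label{eq:region}
 \max_{0\le s\le1}\{\xi_\tau(s)-sh-(1-s)r\}\ge0\qquad\text{for all }\tau\in\mathcal D_d .
\end{equation}
Setting $h=r$ gives $C^\mem$. If $\DR(\tau\Vert\sigma)\ge r$, the inequality for $\tau$ holds at $s=0$. Otherwise $(\xi_\tau(s)-(1-s)r)/s$ tends to $-\infty$ as $s\downarrow0$, and the inequality says that $h$ is at most its maximum over $0<s\le1$. This gives the formula for $H^\mem$.

For $r<D(\rho\Vert\sigma)$, the value $h=\varphi(r)>0$ satisfies $\varphi(r-h)\ge h$. For $r\ge D(\rho\Vert\sigma)$, we have $H^\mem(r)\le H^*(r)=0$.
\end{proof}

\section{Comparison with unrestricted tests}

\subsection{The strict gap}

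For noncommuting states and $\DR(\rho\Vert\sigma)\le r<D(\rho\Vert\sigma)$, the Hoeffding exponent without memory is zero \cite[Corollary~4.13]{HC}, whereas $H^\mem(r)>0$. We now compare in the other direction.

\begin{theorem}[Linear memory dimension is necessary]\label{thm:gap}
Let $\rho,\sigma$ be faithful and noncommuting, and let $0<r<D(\rho\Vert\sigma)$. Under \eqref{eq:range},
\[
 H^\mem(r)<H^*(r),\qquad C^\mem<C^* .
\]
Moreover, covariant instruments with arbitrary memory dimensions $M_n$ can attain $(H^*(r),r)$ or $(C^*,C^*)$ only if $\liminf_nM_n/n>0$. For $d=2$, the dimension $M_n=n+1$ suffices.
\end{theorem}

\begin{proof}
\textbf{Step 1: A path of states.}
For $0\le s\le1$, put $X=\rho^s$ and $Y=\sigma^{1-s}$. The product $XY$ is similar to a positive definite matrix. Let $\mu_1\ge\dots\ge\mu_d>\mu_{d+1}:=0$ be its eigenvalues, whose sum is $e^{-\psi(s)}$. Whenever $\mu_k>\mu_{k+1}$, let $\Pi_k$ be the orthogonal projection onto the span $F_k$ of the eigenvectors for $\mu_1,\dots,\mu_k$. Summing over these $k$, define
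\[
 \tau_s=e^{\psi(s)}\sum_k(\mu_k-\mu_{k+1})\Pi_k .
\]
This state has eigenvalues $t_i=e^{\psi(s)}\mu_i$. It is continuous in $s$, because $\Pi_k$ is continuous while its gap is open and its coefficient vanishes when the gap closes.

Let $V$ be an isometry onto $F_k$. Then $XYV=VZ$ for a matrix $Z$ with $\det Z=\mu_1\cdots\mu_k$, so $V^\dagger YV=(V^\dagger X^{-1}V)Z$. Hence
\[
 \det(V^\dagger XV)\det(V^\dagger YV)=\mu_1\cdots\mu_k\det(V^\dagger XV)\det(V^\dagger X^{-1}V)\ge\mu_1\cdots\mu_k .
\]
The inequality follows from the Schur complement formula, which also shows that equality holds only if $X$ preserves $F_k$. Take logarithms and sum with weights $t_k-t_{k+1}$. This gives
\[
 \xi_{\tau_s}(s)\le-S(\tau_s)-\sum_it_i\log\mu_i=\psi(s).
\]
If equality holds, every $F_k$ is preserved by $X$ and hence by $Y=X^{-1}(XY)$. Both Hermitian matrices are then block diagonal along the orthogonal differences of the $F_k$. On each block $XY$ is diagonalizable with one eigenvalue, so it is scalar, and $X,Y$ commute. The inequality is therefore strict for $0<s<1$.

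\textbf{Step 2: Choosing a point on the path.}
Let $(h,r')$ be either $(H^*(r),r)$ or $(C^*,C^*)$. Both coordinates are positive. By \eqref{eq:unrestricted}, $\psi(s)\le sh+(1-s)r'$ on $[0,1]$. This is strict at the endpoints, where $\psi$ vanishes. With $G_\tau(s)=\xi_\tau(s)-sh-(1-s)r'$, Step~1 thus gives $G_{\tau_s}(s)<0$ for every $s\in[0,1]$.

The derivative $G_\tau'(s)$, evaluated at $\tau=\tau_s$, is continuous in $s$. Either it is nonpositive at $0$, or it is nonnegative at $1$, or it has an interior zero. In each case concavity gives a point $s_0$ at which $G_{\tau_{s_0}}$ attains its maximum over $[0,1]$. That maximum is negative, so
\[
 \varphi(r'-h)<h .
\]
By continuity of $\varphi$, condition \eqref{eq:region} fails on a neighborhood of $(h,r')$. This proves the two strict inequalities. If $M_n/n\to0$ along a subsequence, Proposition~\ref{prop:converse} with $b=r'-h$ excludes $(h,r')$ along that subsequence.

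Finally, recording $(\lambda,i)$ and storing $V_\lambda$ preserves all error pairs for tensor-power inputs. A recorded random rotation makes this instrument covariant and can be undone on the memory. For $d=2$ we have $d_\lambda\le n+1$.
\end{proof}

\subsection{An explicit qubit example}

Take the pair used in \cite{HC},
\begin{equation}\label{eq:pair}
 \rho=\tfrac12\bigl(I+\tfrac45\sigma_z\bigr),\qquad\sigma=\tfrac12\bigl(I+\tfrac45\sigma_x\bigr),
\end{equation}
where $\sigma_x,\sigma_z$ are Pauli matrices. Then $\sqrt\rho=(2I+\sigma_z)/\sqrt{10}$ and $\sqrt\sigma=(2I+\sigma_x)/\sqrt{10}$. If $\tau$ has larger eigenvalue $t$ and unit Bloch direction $u$, then
\[
 \xi_\tau(\tfrac12)=-S(\tau)-(2t-1)\log\frac{(2+u_z)(2+u_x)}{10}-(1-t)\log\frac9{100}.
\]
The first fraction is largest at $u_x=u_z=1/\sqrt2$, where it equals $k_1=(9+4\sqrt2)/20$. Minimizing over $t$ gives $-\log(k_1+9/(100k_1))$. The Hadamard unitary fixes this minimizing state and exchanges $\rho$ with $\sigma$. For this state the concave function $\xi_\tau$ is symmetric about $1/2$, so it is maximal there. Hence
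\[
 C^\mem=-\log\Bigl(k_1+\frac9{100k_1}\Bigr)\simeq0.1559 .
\]
Without memory, \cite[Theorem~4.14]{HC} and the same symmetry give this expression with $k_1$ replaced by $k_0=1/2+\sqrt2/5$. Its value is approximately $0.1078$. The unrestricted exponent is $-\log\Tr\sqrt\rho\sqrt\sigma=\log(5/4)\simeq0.2231$.

\section{Discussion and open problems}

For faithful noncommuting states, the three classical testing regimes place different demands on the memory. The unrestricted strong-converse exponent needs none \cite[Theorem~4.17]{HC}. Any unbounded memory gives the unrestricted Stein exponent. The unrestricted Hoeffding and Chernoff exponents, where positive, need at least $\log_2n-O(1)$ qubits.

We have not determined the exponents for a fixed memory dimension $M\ge2$. Propositions~\ref{prop:direct} and~\ref{prop:converse} show that the weighted-error exponent tends to $\varphi(b)$ as $M\to\infty$. It is open whether a finite $M$ can reach this limit, and our bound on $M(\eta)$ is unlikely to be optimal.

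For $d>2$, there is room between the linear lower bound of Theorem~\ref{thm:gap} and the dimension of order $n^{d(d-1)/2}$ that stores a whole Schur block. The exponents may take further values at intermediate powers of $n$. A version of Lemma~\ref{lem:lowrank} in several variables would be a natural tool for this question.

Faithfulness enters the converse through Lemma~\ref{lem:offdiag} and \eqref{eq:growth}. It cannot simply be dropped, since one stored copy distinguishes two orthogonal pure states without error.

\appendix
\section{Proof of the low-rank mean-value inequality}\label{app:lowrank}

We represent the translates of $f$ by a matrix $Q(z)$ of rank at most $M$. The logarithm of its norm is almost subharmonic wherever the top singular value is well separated from the rest. Low rank lets us find such a separation in some exterior power at every point.

\begin{proof}[Proof of Lemma~\ref{lem:lowrank}]
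\textbf{Step 1: Matrix form.}
We may assume $f\ne0$. Choose $L$ at least the degree of $f$ in each variable. The monomials $e_k(p)=(\gamma^k/k!)^{1/2}p^k$, $0\le k\le L$, are orthonormal for the given Gaussian density. In this basis, differentiation is the real matrix $F$ with $Fe_k=\sqrt{\gamma k}\,e_{k-1}$. It satisfies
\begin{equation}\label{eq:ccr}
 FF^\dagger-F^\dagger F\le\gamma I .
\end{equation}
Let $Q(z)$ be the coefficient matrix of $(p,q)\mapsto f(z+p,\bar z+q)$ in the basis $e_k(p)e_l(q)$. By Taylor's formula,
\[
 Q(z)=e^{zF}Q(0)e^{\bar zF^\dagger}.
\]
Its rank $m\le M$ does not depend on $z$. Moreover $|f(0,0)|\le\|Q(0)\|$, and the squared Hilbert--Schmidt norm of $Q(z)$ is $\mathbb E|f(z+p,\bar z+q)|^2$.

\textbf{Step 2: Selecting a gap.}
Let $s_1(z)\ge\dots\ge s_m(z)$ be the logarithms of the nonzero singular values of $Q(z)$. Put
\[
 \bar s_k=\frac{s_1+\dots+s_k}k=\frac1k\log\|{\wedge}^kQ\|,\qquad c=\log\frac{2\gamma}M\ge\log2,
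\]
and define the continuous function
\[
 u(z)=\max_{1\le k\le m}\Bigl\{\bar s_k(z)+\frac c2(k-1)\Bigr\}.
\]
Then
\begin{equation}\label{eq:sandwich}
 \log\|Q(z)\|\le u(z)\le\log\|Q(z)\|+\frac{cM}2 .
\end{equation}

Fix $z_0$ and an index $k$ that attains the maximum there. If $k>1$, comparison with $k-1$ gives $\bar s_k-s_k\le c(k-1)/2$. This inequality is trivial for $k=1$. If $k<m$, comparison with $k+1$ gives $\bar s_k-s_{k+1}\ge c(k+1)/2$. Thus either $k=m$ or $s_k-s_{k+1}\ge c$. In both cases
\[
 R:=\frac{{\wedge}^kQ(z_0)}{\|{\wedge}^kQ(z_0)\|}=xy^\dagger+R',\qquad\|R'\|\le\delta:=e^{-c}\le\frac12,
\]
with unit vectors $x,y$ such that $R'y=0$ and $x^\dagger R'=0$.

\textbf{Step 3: A smooth minorant.}
Let $F_k$ be the generator of $\wedge^ke^{zF}$. The map $F\mapsto F_k$ preserves adjoints and commutators, so \eqref{eq:ccr} gives $[F_k,F_k^\dagger]\le k\gamma I$. Put
\[
 G=F_k-\langle x,F_kx\rangle I,\qquad H=F_k-\langle y,F_ky\rangle I,\qquad V=\|Gx\|^2+\|Hy\|^2 .
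\]
The vectors $Gx,G^\dagger x$ are orthogonal to $x$, the vectors $Hy,H^\dagger y$ are orthogonal to $y$, and
\[
 \|G^\dagger x\|^2+\|H^\dagger y\|^2\le V+2k\gamma .
\]
The function $\log\|{\wedge}^kQ(z_0+\zeta)\|$ differs from $\log\|e^{\zeta G}Re^{\bar\zeta H^\dagger}\|$ by a real affine function of $\zeta$. Test the latter operator on the vectors $x+\zeta Gx$ and $y+\zeta Hy$. Near $\zeta=0$, its log norm is then bounded below by the smooth function
\[
 w(\zeta)=\log|\Phi(\zeta)|-\tfrac12\log(1+|\zeta|^2\|Gx\|^2)-\tfrac12\log(1+|\zeta|^2\|Hy\|^2),
\]
with equality at $\zeta=0$. Here
\[
 \Phi(\zeta)=\bigl\langle e^{\bar\zeta G^\dagger}(x+\zeta Gx),\ R\,e^{\bar\zeta H^\dagger}(y+\zeta Hy)\bigr\rangle .
\]
We have $\Phi(0)=1$, and the orthogonality relations remove its linear terms. The coefficient of $|\zeta|^2$ in $\Phi$ is
\[
 V+\langle Gx,R'Hy\rangle+\langle G^\dagger x,R'H^\dagger y\rangle .
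\]
Its real part is at least $V-\delta V/2-\delta(V+2k\gamma)/2$. Consequently
\[
 \partial\bar\partial w(0)\ge\bigl(\tfrac12-\delta\bigr)V-\delta k\gamma\ge-\delta k\gamma .
\]
Dividing by $k$, we see that $u$ has a smooth local minorant that agrees with it at $z_0$ and has $\partial\bar\partial\ge-\delta\gamma=-M/2$ there.

\textbf{Step 4: The maximum principle.}
Fix $a>M/2$. Let $h$ be the harmonic function on the unit disc with the boundary values of $u+a|z|^2$. Suppose that $u+a|z|^2-h$ had a maximum at an interior point $z_0$. Replacing $u$ by its minorant would give a smooth function with a local maximum and a positive Laplacian at $z_0$, which is impossible. Thus $u(0)\le h(0)$. Let $a\downarrow M/2$ and use \eqref{eq:sandwich} to obtain
\[
 \log|f(0,0)|\le\int_0^{2\pi}\log\|Q(e^{i\theta})\|\,\frac{d\theta}{2\pi}+\frac M2\log\frac{2e\gamma}M .
\]
Multiply by two, exponentiate, and apply Jensen's inequality. Bounding the operator norm by the Hilbert--Schmidt norm completes the proof.
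\end{proof}

\end{document}
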